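# Short Proofs that Unimodality or Independence Makes 2-D Interval Probability Problems NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a joint distribution of two discrete variables is known only through linear inequalities. Linear programming can then decide whether such a distribution exists. Berleant, Kosheleva, Kreinovich, and Nguyen proved that this question becomes NP-hard if the variables must be independent, or if the distribution must be unimodal in any of five senses. They used six reductions from the partition problem.

We obtain all six results from three short reductions from 3-SAT, in which truth values are read off by comparing probabilities with a threshold. The proofs also give strong NP-hardness, even when each constraint only bounds the probability of an event with at most three outcomes.

## 1 Introduction

**What is known.** Bounds on moments and on probabilities of events are linear in the unknown probabilities. On a finite grid, their consistency can therefore be tested by linear programming (LP). Unimodality and independence are not linear conditions, and Berleant, Kosheleva, Kreinovich, and Nguyen [1] showed that, for two variables, either one makes the test NP-hard. Two of their six theorems appeared earlier in [2].

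Each proof in [1] encodes an equation $\sum \pm s_j=0$. To recover this equation from a feasible distribution, one has to determine the probabilities exactly, or almost exactly. For strict unimodality, this takes a small perturbation parameter, an induction along the grid, and an estimate of the accumulated error.

**How we simplify the proof.** We encode a Boolean formula instead. A literal becomes a grid point, and a clause becomes a three-point event. It is then enough to know on which side of a threshold each probability lies. The induction and the error estimates disappear, and several conditions can share one reduction:

| Condition | Theorems in [1] | Theorem here |
|---|---|---|
| unimodality, strict unimodality | 1, 2 | 1 |
| 1-unimodality, conditional unimodality, quasiconcavity | 3, 4, 5 | 2 |
| independence | 6 | 3 |

The only outside fact used in the proofs is the NP-hardness of 3-SAT.

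*Comments.*

- Two of our constructions adapt shapes from [1]: the rising ridge on two rows comes from the proof of its Theorem 2, and the staircase on three rows from the proof of its Theorem 5.
- Forcing a choice by making a product vanish is a standard device. It appears in [1] and in hardness proofs for complementarity problems [5].
- Reading truth values from a solution of linear inequalities by means of thresholds is also known. Bodirsky, Jonsson, and von Oertzen [3, Lemma 3.4] use it to prove hardness for non-convex extensions of LP; see also [4]. There, the non-convex condition can be imposed on each variable separately. Here, a single condition on the whole distribution must enforce all the choices.

## 2 Requiring Unimodality Leads to NP-Hardness

We use the notions of [1].

**Definition 1**

- A *distribution* on an $n_1\times n_2$ grid is an array of reals $p_{i,j}\ge 0$ with sum 1. We call $i$ the *row* and $j$ the *column* of the point $(i,j)$. The total probability of a set $A$ of points is denoted by $p(A)$.
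- A *linear constraint* has the form $\underline b\le\sum_{i,j} b_{i,j}\,p_{i,j}\le\overline b$, with rational data. It is *elementary* if it has the form $\underline b\le p(A)\le\overline b$ with $|A|\le 3$.
- In the *interval probability problem* under a given condition, the input is a grid and finitely many linear constraints. The question is whether some distribution satisfies both the constraints and the condition.

Such a problem is *strongly NP-hard* if it stays NP-hard when all numerators and denominators are written in unary.

**Definition 2**

- Points $(i,j)$ and $(i',j')$ are *neighbors* if $|i-i'|\le1$ and $|j-j'|\le 1$. Connectedness refers to this relation.
- A *mode* is a point of positive probability that has no neighbor of larger probability. A distribution with exactly one mode is *strictly unimodal*.
- A *mode set* is a nonempty connected set on which $p_{i,j}$ is constant, and all of whose outside neighbors have smaller probability. A distribution with exactly one mode set is *unimodal*.

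**Theorem 1** *Under unimodality, and also under strict unimodality, the interval probability problem is strongly NP-hard, even for $n_1=2$ and elementary constraints.*

**Setup for all three proofs.** An instance $F$ of 3-SAT consists of Boolean variables $z_1,\dots,z_n$ and a list of *clauses*. Each clause is a set of three of the *literals* $z_j,\neg z_j$. It is NP-hard to decide whether $F$ is *satisfiable*, i.e., whether some assignment gives every clause a true literal [6].

In each proof, we place the literals at distinct grid points, so that every clause $C$ has a probability $p(C)$. We then list constraints, and show that the resulting problem has a solution if and only if $F$ is satisfiable. For the "only if" part, we *mark* some literals so that

$$\text{every clause has a marked literal, and } z_j,\ \neg z_j \text{ are never both marked.} \tag{$*$}$$

This suffices, because making the marked literals true satisfies $F$.

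All constraints will be elementary; an omitted bound is 0 or 1. They can be written down in polynomial time, with numerators and denominators of magnitude $O(n^2)$. Thus, each reduction gives strong NP-hardness.

**Proof of Theorem 1.** Take two rows and columns $0,1,\dots,n+1$. Place $z_j$ at $(1,j)$ and $\neg z_j$ at $(2,j)$. With $h=\dfrac1{4(n+2)}$, impose

$$p_{1,0}\ge 3h,\qquad p_{1,n+1}\ge 3h,\qquad p(C)\le 8h\ \text{ for every clause } C.$$

*"If" part.* Fix a satisfying assignment. For $j=0,\dots,n$, put mass $\left(3+\frac{j}{n+1}\right)h$ at one point of column $j$: at $(1,0)$ if $j=0$, and at the false literal otherwise. These masses increase strictly and lie in $[3h,4h)$. Put all the remaining mass, which exceeds $4h$, at $(1,n+1)$. A clause has at most two false literals, so the constraints hold.

Any two points in the same column or in adjacent columns are neighbors. Hence every point except the global maximum $(1,n+1)$ has a neighbor of larger probability. So $(1,n+1)$ is the only mode, and it forms the only mode set.

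*"Only if" part.* Given a solution, mark the literals of probability less than $3h$. Since $8h<9h$, every clause has a marked literal.

Suppose that both points of column $j$ are marked. Among the points to the left of this column, take those of largest probability, and let $S$ be a connected component of their set. Their probability is at least $p_{1,0}\ge3h$, which exceeds both values in column $j$. Therefore $S$ is a mode set, and its points are modes. The same argument applies to the right of column $j$, since $p_{1,n+1}\ge 3h$. We get two mode sets and two modes, contrary to either form of unimodality. So $(*)$ holds. ∎

## 3 Requiring Conditional Unimodality or Quasiconcavity Leads to NP-Hardness

The idea of a single peak can also be expressed through one-dimensional sections or through level sets. One reduction handles both approaches.

**Definition 3**

- A finite sequence is *unimodal* if it is non-decreasing up to some position and non-increasing from that position on.
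- A distribution is *1-unimodal* if every column is a unimodal sequence. It is *conditionally unimodal* if every row is one as well.
- A distribution is *quasiconcave* if each level set $\{(i,j):p_{i,j}\ge t\}$ contains every integer point of its convex hull.

**Theorem 2** *Under each of 1-unimodality, conditional unimodality, and quasiconcavity, the interval probability problem is strongly NP-hard, even for $n_1=3$ and elementary constraints.*

*Comment.* For conditional unimodality, the reduction in [1] uses an unbounded number of rows. Three rows are the fewest possible unless P = NP: with two rows, one can solve an LP problem for each of the $n_2^2$ positions of the two row peaks.

**Proof of Theorem 2.** Take three rows and columns $1,\dots,n$. Place $z_j$ at $(1,j)$ and $\neg z_j$ at $(3,j)$. With $h=1\big/\sum_{j=1}^n(3j+1)$, impose

- $p_{2,j}=jh$ for every $j$;
- $p(C)\ge (j+k+l+1)\,h$ for every clause $C$, where $j,k,l$ are the columns of its three literals.

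*"If" part.* Fix a satisfying assignment. Give every point of column $j$ mass $jh$, and add $h$ at each true literal. The total mass is 1, and the constraints hold. Every row is non-decreasing and every column is monotone. So the distribution is conditionally unimodal, and in particular 1-unimodal.

A level set that is neither empty nor the whole grid consists of one point of some column $k$ together with all the later columns. Its convex hull lies in $[1,3]\times[k,n]$ and meets column $k$ only at that point. Thus the hull contains no further integer points, and the distribution is quasiconcave.

*"Only if" part.* Given a solution, mark a literal in column $j$ if its probability exceeds $jh$. By the bound on $p(C)$, every clause has a marked literal. Each of the three conditions implies

$$\min(p_{1,j},\,p_{3,j})\le p_{2,j}=jh.$$

Indeed, a unimodal column cannot dip in the middle, and a convex level set containing both ends of a column also contains its midpoint. So $(*)$ holds. ∎

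## 4 Requiring Independence Leads to NP-Hardness

For independence, the threshold is simply 0.

**Definition 4** A distribution is *independent* if $p_{i,j}=p_i\,q_j$ for some probability vectors $(p_i)$ and $(q_j)$.

*Comment.* In [1], constraints may also contain terms linear in $p_i$ and $q_j$. These are row and column sums of $p_{i,j}$, so the problem is the same.

**Theorem 3** *Under independence, the interval probability problem is strongly NP-hard, even for $n_1=n_2$ and elementary constraints.*

**Proof.** Number both the rows and the columns $0,1,\dots,n$. Place $z_j$ at $(j,0)$ and $\neg z_j$ at $(0,j)$. Impose

$$p_{j,j}=0\ \text{ for } j=1,\dots,n,\qquad p(C)\ge\frac1{(n+1)^2}\ \text{ for every clause } C.$$

*"If" part.* For a satisfying assignment, take the uniform distribution on

$$\bigl(\{0\}\cup\{j: z_j\text{ is true}\}\bigr)\times\bigl(\{0\}\cup\{j: z_j\text{ is false}\}\bigr).$$

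It is independent, and it vanishes at $(j,j)$ for $j\ge1$. Every true literal has probability at least $1/(n+1)^2$, so the constraints hold.

*"Only if" part.* Given a solution, mark the literals of positive probability. Every clause has one. By independence, $p_{j,0}\,p_{0,j}=p_{j,j}\,p_{0,0}=0$ for $j\ge 1$. So $(*)$ holds. ∎

## On an Informal Open Question

The paper [1] closes by asking for proofs whose constraints are more natural. Every constraint above is an interval bound on the probability of an event with one or three outcomes. Naturalness is a matter of judgment, but such bounds are among the most basic forms of interval probability information, and they suffice for all six conditions.
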